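# Competitive Online Virtual Cluster Embedding: A Counterexample and a Short Proof of the Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Fattohi's thesis (arXiv:1810.03162) states that its online embedding algorithm, COVCE, is $(4\lambda+1,\,2)$-competitive in profit and capacity. Here $\lambda=\ln(1+|G_S|\,C_{\max}\,\alpha)$, where $|G_S|$ is the network size, $C_{\max}$ the largest capacity and $\alpha$ the bound on the benefits. **This statement is false, so it cannot be proved at full strength.** It fails on a single server, and no deterministic online algorithm satisfies it.

We give a short proof of what is true. Primal feasibility and the capacity factor 2 always hold. The ratio $4\lambda+1$ holds if $\alpha$ is fixed from the first request on and no accepted embedding takes more than a $5/(4\lambda)$ fraction of any resource. Neither condition can be dropped. The same argument shows that a variant with linear cost updates has ratio $4\lambda+1$ without either condition, at the price of a capacity violation that may exceed 2. On single-server instances with a benefit bound above the capacity, this violation is optimal among deterministic algorithms up to a constant factor.

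## 1 Introduction

A cloud provider that guarantees both compute units and bandwidth must reserve them when a tenant is admitted. In the virtual cluster model [2], tenants arrive one at a time, and the provider either embeds a request permanently or turns it away. Resources given to a cheap request may later be missing for a valuable one.

The COVCE algorithm of Fattohi [9] addresses this by making a resource more expensive as it fills up. Theorem 2 of [9] asserts that COVCE

- produces a feasible primal solution,
- exceeds no capacity by more than a factor of 2, and
- earns at least a $1/(4\lambda+1)$ fraction of the optimal offline profit.

Consider, however, a single server with 12 compute units, and let every benefit be 1. The first tenant asks for all 12 units. All costs are still zero, so COVCE accepts, and the cost of a unit becomes 1. Twelve more tenants now ask for one unit each. COVCE accepts only when the cost is below the benefit, so it rejects them all. It earns 1 and the optimum earns 12, but the asserted ratio is $4\ln 13+1<11.3$.

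The third assertion therefore needs hypotheses. We answer three questions.

1. **What does COVCE guarantee?** Theorem 2 gives a bound valid on every input. It yields the pair $(4\lambda+1,2)$ when $\alpha$ is fixed from the first request on and each accepted embedding takes at most a $5/(4\lambda)$ fraction of each resource.
2. **Can the profit ratio be kept without these conditions?** It can, if the cost update is changed and a larger violation is allowed (Theorem 3).
3. **Can another algorithm keep both numbers on every input?** No deterministic algorithm can (Theorem 5).

Both profit bounds follow from a single inequality per resource. The proof uses no derivatives and treats nodes and edges together. It relies on no result of [9].

Sections 2 and 3 fix the model and terminology, and Section 4 discusses earlier work. Section 5 proves the guarantees. Section 6 tests them against worst-case inputs. Sections 7 and 8 give open questions and conclusions.

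## 2 Model

### 2.1 Virtual Cluster

The input is a sequence of requests $r_1,\dots,r_n$. Request $r_i=(\mathcal N_i,\mathcal B_i,\mathcal C_i,b_i)$ asks for $\mathcal N_i$ virtual machines with $\mathcal C_i$ compute units each. Every machine is joined to a logical switch by a link of bandwidth $\mathcal B_i$. The demands are positive integers. The benefit satisfies $b_i\ge1$, as in the proof in [9].

### 2.2 Substrate Network

The substrate is a graph $(V_S,E_S)$ with integer capacities on nodes and edges. A *resource* is a node or edge $y$ with capacity $c(y)>0$. Elements of capacity zero never carry load and are omitted from all sums.

Let $|G_S|=|V_S|+|E_S|$. Let $C_V$, $C_E$ and $C_{\max}$ be the largest capacity of a node, of an edge and of any resource. Put

$$
D_y=\begin{cases}|G_S|\,C_V&\text{if $y$ is a node,}\\ |G_S|\,C_E&\text{if $y$ is an edge,}\end{cases}
\qquad\qquad D=|G_S|\,C_{\max}.
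$$

### 2.3 Virtual Cluster Embedding

An embedding $m$ maps the machines and the switch to nodes, and the links to paths. It puts an integer load $l(m,y)\ge0$ on each resource. It is *valid* if $l(m,y)\le c(y)$ for all $y$, and $M(r_i)$ denotes the set of valid embeddings of $r_i$. A valid embedding satisfies $l(m,y)/D_y\le 1/|G_S|$ for each $y$, so

$$
\sum_y \frac{l(m,y)}{D_y}\le1. \tag{1}
$$

## 3 Background

Let $\mathrm{ALG}$ be the total benefit of the requests that an online algorithm accepts. Let $\mathrm{OPT}$ be the largest profit of a fractional offline solution that respects the capacities (Section 5.1).

The *congestion* of a resource is its total load divided by its capacity. An algorithm is $(\beta,\gamma)$-competitive on a class of inputs if, on each of them, $\mathrm{OPT}\le\beta\cdot\mathrm{ALG}$ and no congestion exceeds $\gamma$. The offline solutions in our negative results are integral, so those results also apply to the integral optimum.

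## 4 Related Work

Admission control by exponential costs is due to Awerbuch, Azar and Plotkin [3]. They assume known bounds on the benefits, and demands that are at most an inverse-logarithmic fraction of the capacities. Our two conditions are of exactly this kind.

Buchbinder and Naor [6] put the method into primal-dual form. The exponential rule of COVCE comes from Section 4.2 of their survey, and so does the idea of a linear update, which we use in Section 5.2.2. Even, Medina, Schaffrath and Schmid [8] apply the method to virtual networks. Their GVOP algorithm has ratio 2 and logarithmic violation, and its analysis is the closest valid predecessor of ours. A recent treatment with small demands and known value bounds is [1].

Lemma 1 is the accounting of [3, 6, 8], summed over time separately for each resource, much as in Huang and Kim [10]. We claim no new technique for it.

The lower bounds also adapt known ideas. Trade-offs between demand size and competitive ratio appear in [4, 5]. Phases of rising prices are the standard adversary for one-way trading, and Chin et al. [7] study that problem when the highest price is unknown.

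What we add is the refutation of the theorem in [9], a correct bound for its unmodified algorithm, and the trade-off given by Theorems 3 and 5. We know of no earlier correction of [9].

## 5 Theory

### 5.1 Linear Program

We keep the naming of [9], in which the packing program is the dual.

**Dual.** The value $\mathrm{OPT}$ is the maximum of $\sum_i\sum_{m\in M(r_i)}b_i f(i,m)$ over $f\ge0$, subject to

$$
\sum_{m} f(i,m)\le1\quad\text{for all } i,\qquad\quad \sum_{i,m} l(m,y)f(i,m)\le c(y)\quad\text{for all } y.
$$

**Primal.** A pair $x,z\ge0$ is feasible if

$$
z_i+\sum_y l(m,y)\,x(y)\ge b_i\qquad\text{for all $i$ and all } m\in M(r_i). \tag{2}
$$

Multiplying (2) by an optimal $f(i,m)$ and summing shows that every feasible pair satisfies

$$
\mathrm{OPT}\le\sum_i z_i+\sum_y c(y)\,x(y). \tag{3}
$$

### 5.2 Competitive Online VCE Algorithms

Both of our algorithms maintain nonnegative costs that never decrease. Write $x_i(y)$ for the cost of $y$ when $r_i$ is decided, and $x_{n+1}(y)$ for its final cost.

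> **Admission rule.** Find $m\in M(r_i)$ minimizing $\mathrm{cost}(m)=\sum_y l(m,y)\,x_i(y)$.
> If $\mathrm{cost}(m)<b_i$, embed $r_i$ by $m$ and set $z_i=b_i-\mathrm{cost}(m)$.
> Otherwise, or if $M(r_i)$ is empty, reject $r_i$ and set $z_i=0$.

As in [9], the minimization is left to an oracle such as VC-ACE [11].

Let $\ell_i(y)$ be the load that the algorithm puts on $y$ for $r_i$. It is zero if $r_i$ is rejected. Put $\delta_i(y)=\ell_i(y)/c(y)$, and let $\rho\in(0,1]$ be any upper bound on all $\delta_i(y)$. The choice $\rho=1$ is always allowed, and the algorithms do not use $\rho$.

Starting from some $\alpha_0\ge1$, define

$$
\alpha_i=\max\{\alpha_0,b_1,\dots,b_i\},\qquad \lambda_i=\ln(1+D\alpha_i),\qquad \alpha=\alpha_n,\qquad \lambda=\lambda_n.
$$

The main algorithm of [9] has $\alpha_0=1$. Its Remark 1 instead starts from a known upper bound on the benefits. We cover both versions. Our two conditions are:

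- **(H1)** $\alpha_1=\alpha$. That is, $\alpha_0$ bounds all benefits, or the first benefit is the largest.
- **(H2)** $\rho\lambda\le5/4$.

For example, (H2) can be met whenever $\mathcal N_i\max\{\mathcal B_i,\mathcal C_i\}\le\frac{5}{4\lambda}\min_y c(y)$ for all $i$. Since the exponential function is convex and $e^{5/4}<7/2$,

$$
e^t-1\le2t\qquad\text{for } 0\le t\le5/4. \tag{4}
$$

**Lemma 1.** *The admission rule with nondecreasing nonnegative costs produces a feasible primal solution $(x_{n+1},z)$. If, for some $\eta\ge0$, every resource satisfies*

$$
c(y)\,x_{n+1}(y)\le\eta\sum_i\ell_i(y)\Big(x_i(y)+\frac1{D_y}\Big), \tag{5}
$$

*then $\mathrm{OPT}\le(2\eta+1)\,\mathrm{ALG}$.*

*Proof.* The rule examines a cheapest embedding, so the constraints (2) of $r_i$ hold once $r_i$ is decided. Raising costs preserves them.

Now substitute (5) into (3):

$$
\mathrm{OPT}\le\sum_{i\text{ accepted}}\Big(z_i+\eta\sum_y\ell_i(y)x_i(y)+\eta\sum_y\frac{\ell_i(y)}{D_y}\Big).
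$$

We have $z_i\le b_i$. The first inner sum is below $b_i$ by the admission rule. The second is at most $1\le b_i$ by (1). ∎

#### 5.2.1 COVCE Algorithm

**Cost Functions.** Let $u_i(y)=\sum_{j<i}\delta_j(y)$ be the congestion before $r_i$, and set $\alpha_{n+1}=\alpha$. COVCE is the admission rule with

$$
x_i(y)=\frac{(1+D_y\alpha_i)^{u_i(y)}-1}{D_y}. \tag{6}
$$

This formula includes the recomputation of all costs that [9] performs when a new largest benefit arrives.

**Theorems and Proofs.**

**Theorem 2.** *On every input, COVCE produces a feasible primal solution, keeps every congestion below $1+\rho\le2$, and satisfies*

$$
\mathrm{OPT}\le\Big(1+2\cdot\frac{\alpha}{\alpha_1}\cdot\frac{e^{\rho\lambda}-1}{\rho}\Big)\,\mathrm{ALG}. \tag{7}
$$

*In particular, under (H1) and (H2) it is $\big(4\ln(1+|G_S|C_{\max}\alpha)+1,\;2\big)$-competitive.*

Fix a resource $y$ and drop it from the notation, writing $d=D_y$.

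*Proof of primal feasibility.* Neither $\alpha_i$ nor $u_i$ ever decreases. Hence the costs (6) never decrease, and Lemma 1 applies.

*Proof of the capacity bound.* If $u_i\ge1$, then $x_i\ge\alpha_i\ge b_i$. Loads are integers, so an embedding that loads $y$ then costs at least $b_i$ and is not accepted. Thus $y$ receives load only while $u_i<1$, and each request adds at most $\rho$.

*Proof of the profit bound.* Let $q=1+d\alpha\le e^\lambda$. Telescoping gives

$$
c\,x_{n+1}=\frac cd\big(q^{u_{n+1}}-1\big)=\sum_i\frac{q^{u_i}}{d}\cdot c\,\big(q^{\delta_i}-1\big).
$$

Only terms with $\delta_i>0$ contribute, and these have $u_i<1$. Since $q\le(\alpha/\alpha_1)(1+d\alpha_i)$, the first factor satisfies

$$
\frac{q^{u_i}}d\le\frac{\alpha}{\alpha_1}\Big(x_i+\frac1d\Big).
$$

By convexity of $t\mapsto e^{\lambda t}$ on $[0,\rho]$, the second factor satisfies

$$
c\,\big(q^{\delta_i}-1\big)\le\ell_i\,\frac{e^{\rho\lambda}-1}{\rho}.
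$$

So (5) holds with $\eta=(\alpha/\alpha_1)(e^{\rho\lambda}-1)/\rho$, and Lemma 1 gives (7). Under (H1) and (H2), inequality (4) gives $\eta\le2\lambda$. ∎

**Remark 1.** The proof in [9] has two gaps. First, it estimates the rise of the primal objective by a derivative taken at the old costs. Accepting a request is a finite step, and along a convex function this estimate is too small. Second, it does not account for the rise caused by increasing $\alpha$. The factors $(e^{\rho\lambda}-1)/\rho$ and $\alpha/\alpha_1$ in (7) account for these two effects.

#### 5.2.2 COVCElin Algorithm

Lemma 1 suggests choosing costs for which (5) holds by definition. Let COVCElin be the admission rule with $x_1(y)=0$ and

$$
x_{i+1}(y)=x_i(y)+2\lambda_i\,\delta_i(y)\Big(x_i(y)+\frac1D\Big). \tag{8}
$$

Costs are not recomputed when $\alpha_i$ grows. For $t>0$, write $h(t)=t/\ln(1+t)$. This function is increasing and at least 1.

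**Theorem 3.** *On every input, COVCElin produces a feasible primal solution, satisfies $\mathrm{OPT}\le(4\lambda+1)\,\mathrm{ALG}$, and has congestion at most*

$$
4\Big(1+\log_2\frac{\lambda}{\lambda_1}+h(\rho\lambda)\Big). \tag{9}
$$

*Under (H1), the congestion is below $\rho+\rho\lambda/\ln(1+2\rho\lambda)$. Under (H1) and (H2), it is below 2.*

*Proof of primal feasibility and the profit bound.* Costs never decrease. Multiply (8) by $c(y)$ and sum over $i$. Since $\lambda_i\le\lambda$ and $D\ge D_y$, this gives (5) with $\eta=2\lambda$. Apply Lemma 1.

*Proof of the capacity bounds.* Fix $y$, and let $0<\Lambda'\le\Lambda$. Let $I$ be any set of requests that load $y$ and have $\Lambda'\le\lambda_i\le\Lambda$. We claim that

$$
\sum_{i\in I}\delta_i<\rho+\frac{\rho\Lambda}{\ln(1+2\rho\Lambda')}. \tag{10}
$$

We may assume that $I$ is nonempty. Its last member $k$ was accepted, so $x_k<b_k\le\alpha_k$. By (8), request $i$ multiplies $1+Dx$ by $1+2\lambda_i\delta_i$. Bernoulli's inequality, with exponents $\delta_i/\rho\le1$, now gives

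$$
e^{\Lambda}>1+Dx_k\ge\prod_{i\in I\setminus\{k\}}(1+2\Lambda'\delta_i)\ge\prod_{i\in I\setminus\{k\}}(1+2\rho\Lambda')^{\delta_i/\rho}.
$$

Taking logarithms and adding $\delta_k\le\rho$ proves (10).

Under (H1), take $\Lambda'=\Lambda=\lambda$. If (H2) also holds, then (4) shows that the fraction in (10) is at most 1.

In general, apply (10) with $\Lambda=2^{-j}\lambda$ and $\Lambda'=\Lambda/2$, for $0\le j\le\lfloor\log_2(\lambda/\lambda_1)\rfloor$. These ranges cover all $\lambda_i$, and range $j$ contributes at most $1+h(2^{-j}\rho\lambda)$.

We have $h(t)<3$ for $t\le4$. For $t\ge4$, the function $h(t)/\sqrt t$ is increasing, because $\ln(1+t)>2t/(1+t)$ there. Hence

$$
h(2^{-j}\rho\lambda)\le3+2^{-j/2}\,h(\rho\lambda).
$$

Summing over $j$ and using $\sum_{j\ge0}2^{-j/2}<4$ gives (9). ∎

**Remark 2.** Since $\rho\le1$ and $\lambda_1\ge\ln2$, the bound (9) is always $O(\lambda/\ln(1+\lambda))$.

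## 6 Evaluation

We evaluate the guarantees analytically, on worst-case inputs.

### 6.1 Setup

The substrate is one node of capacity $K$, so $D=K$. We write $\beta(a)=4\ln(1+Ka)+1$ for the ratio asserted in [9] when $\alpha=a$. A *unit request* has the form $(1,1,1,b)$. On sequences of unit requests we may take $\rho=1/K$.

### 6.2 Results on COVCE

**Proposition 4.** *The profit bound $4\lambda+1$ can fail for COVCE when (H1) holds, and also when (H2) holds.*

*Proof.* For the first statement, let $K\ge12$ and let $a=\alpha_0\ge1$ be arbitrary. Present $(1,1,K,1)$, followed by $K$ unit requests of benefit $a$. Then (H1) holds.

The first request is accepted at cost zero. By (6), the cost of the node becomes $a$, so all other requests are rejected. Hence $\mathrm{OPT}/\mathrm{ALG}=Ka$. This exceeds $\beta(a)$, since $t>4\ln(1+t)+1$ for $t\ge12$.

For the second statement, let $K=20$ and $\alpha_0=1$. Present 20 unit requests of benefit 1, then 20 unit requests of benefit 30. Here $\rho\lambda=(\ln601)/20<1$, so (H2) holds.

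The first 20 requests are accepted, because the cost stays below 1 until the node is full. The cost is then recomputed to 30, and the rest are rejected. Hence $\mathrm{OPT}/\mathrm{ALG}=30$, whereas $\beta(30)<27$. ∎

In the first example the ratio equals $|G_S|C_{\max}\alpha$. This is exponential in the asserted ratio, and it is within a factor of 3 of the bound (7) for $\rho=1$.

The absence of edges plays no role. Take two nodes and one edge, all of capacity 20, with $\alpha_0=1$. The request $(2,1,20,1)$, followed by 40 unit requests of benefit 1, gives ratio $40>4\ln61+1$.

### 6.3 Results on Arbitrary Algorithms

**Theorem 5.** *Consider unit requests with integer benefits on one node of capacity $K$. Let $\rho=1/K$ and $a\ge1$.*

*(a) Let $\beta\ge1$. Suppose a deterministic online algorithm, which may know $a$, satisfies $\mathrm{OPT}\le\beta\cdot\mathrm{ALG}$ on all sequences with benefits at most $a$. Then one of these sequences forces congestion greater than*

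$$
\frac{\rho\ln a}{\ln(1+\rho\beta)}.
$$

*(b) Suppose a possibly randomized online algorithm satisfies $\mathrm{OPT}\le\beta(\max_i b_i)\,\mathbb E[\mathrm{ALG}]$ on all sequences with benefits at most $a$. Then one of these sequences forces expected congestion at least*

$$
\frac16\ln\frac{\beta(a)}{\beta(1)}.
$$

*Proof of (a).* Let $q=1+\rho\beta$. Suppose $k$ requests have been accepted, with total profit $P$. As long as $q^k\le a$, offer requests of benefit $b=\lfloor\rho\beta P\rfloor+1$ until one is accepted.

We maintain the invariant $1+\rho\beta P\le q^k$, which is true at the start. It gives $b\le a$, so the offers are admissible. One of the first $K$ offers must be accepted, since otherwise $\mathrm{OPT}\ge Kb>\beta P$. The invariant persists because

$$
1+\rho\beta(P+b)\le q\,(1+\rho\beta P).
$$

The process stops with $q^k>a$, and the congestion is then $\rho k$.

*Proof of (b).* Let $J=\lfloor\log_2a\rfloor$. In phase $j=0,\dots,J$, offer $K$ requests of benefit $2^j$. Let $p_j$ be the expected congestion added in phase $j$. The sequence could end after any phase, so

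$$
\frac1{\beta(2^j)}\le\sum_{i\le j}2^{i-j}p_i.
$$

Sum over $j$. Doubling the argument of $\beta(\cdot)$ raises its value by at most $4\ln2<3$, so

$$
2\sum_ip_i\ge\sum_{j=0}^J\frac1{\beta(1)+3j}\ge\frac13\ln\frac{\beta(1)+3(J+1)}{\beta(1)}\ge\frac13\ln\frac{\beta(a)}{\beta(1)}.\qquad∎
$$

### 6.4 Summary and Discussion

Throughout this subsection, $\lambda$ denotes $\ln(1+Ka)$.

**a) No deterministic algorithm is $(4\lambda+1,2)$-competitive on all inputs.** Take $K=1$ and $a=1000$, so that $\beta(a)<29$. Theorem 5(a) forces congestion above $\ln1000/\ln30>2$, even when $a$ is known.

**b) Condition (H2) is needed up to its constant.** Let $a\ge K+1$. Then $\lambda\le2\ln a$ and $\beta(a)\le6\lambda$. Since $\ln(1+6t)\le6\ln(1+t)$, Theorem 5(a) forces congestion above $h(\rho\lambda)/12$. On these instances, a deterministic algorithm can therefore guarantee constant violation only if $\rho\lambda=O(1)$.

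**c) Small demands do not compensate for an unknown largest benefit.** Take $a=(e^K-1)/K$. Every sequence of unit requests with benefits at most $a$ then satisfies (H2) for $\alpha_0=1$. Yet the bound of Theorem 5(b) tends to infinity with $K$.

**d) On these instances, the violation of COVCElin is optimal up to a constant factor.** Let $a\ge K+1$ and $\alpha_0=1$, and consider a deterministic algorithm with ratio $\beta(\max_ib_i)$. By b) and Theorem 5(b), its worst-case congestion is at least

$$
\max\Big\{\frac{h(\rho\lambda)}{12},\;\frac16\ln\frac{2\lambda}{3\ln(1+K)}\Big\}.
$$

Since $h\ge1$ and $\lambda_1\ge\ln(1+K)$, the bound (9) is at most a constant multiple of this.

## 7 Future Work

Theorem 5(a) concerns deterministic algorithms. We have not determined what randomization achieves on general substrates when $\alpha$ is known and demands are large. Our lower bounds also use a single node, so they do not settle the best dependence on $|G_S|$ for particular datacenter topologies.

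## 8 Conclusion

The main theorem of [9] does not hold as stated, and replacing COVCE by another deterministic algorithm cannot restore it. Its feasibility and capacity claims are correct. Its profit claim holds, with the original constant, under (H1) and (H2). Without these conditions, the linear update (8) keeps the ratio $4\lambda+1$ with congestion at most (9). Both profit bounds come from summing the one inequality (5) over the resources.
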